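# A Greedy Error Bound for Sketch-Based Value Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tug-of-war hashing compresses a large feature vector by adding each feature, with a random sign, to a random entry of a small table. Bellemare, Veness and Bowling bounded the resulting error of SARSA(1) using a sparse Johnson-Lindenstrauss theorem. Their bound is false as stated, and we give a counterexample that satisfies all of its assumptions. We prove a corrected bound by a short, elementary argument that chooses the hashed weights greedily, one bucket at a time. The corrected bound needs no additional assumption, and it reduces to the published inequality unless a single feature contributes too much to the value function. It covers every case in which the original argument applies, keeps the original constant, and uses a table whose size does not depend on the number of states.

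## 1 Introduction

Reinforcement learning agents often generate far more features than they can store weights for. The usual remedy is to let features share weights through a hash function [14]. Bellemare, Veness and Bowling [2] proposed that each feature also receive a random sign, as in the tug-of-war sketch [4] and in feature hashing [16]. Their main theorem states that a table of size $12\epsilon^{-2}\log(6|\mathcal S||\mathcal A|/\delta)$ adds at most $\epsilon$, suitably scaled, to the asymptotic error of SARSA(1), with probability at least $1-\delta$.

This statement, however, cannot be proved as written. Two important features collide with probability $1/m$ in a table of size $m$, and one such collision can spoil every choice of weights. Freksen, Kamma and Larsen [8] analyse the corresponding obstruction for norm preservation. Our goal is a simple proof of a corrected statement, together with an example showing that the correction is necessary up to a logarithmic factor.

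The only previous argument for the bound that we know of is the original one. Following Maillard and Munos [11], it takes a norm-preservation theorem, converts it to inner products, and applies a union bound over state-action pairs. Most of the work lies in the norm-preservation theorem. Dasgupta, Kumar and Sarlós [6] prove it using truncation, Bernstein's inequality and the FKG inequality. Later proofs use a martingale tail inequality [5] or count Eulerian graphs [8]. Variance calculations, such as those of Kabán [10] and of Shah and Meinshausen [13] for related sketches, are much simpler, but here they require a table size proportional to $1/\delta$.

In this paper we obtain the logarithmic table size without preserving norms or inner products. SARSA(1) finds the best hashed weights, so any weights may be used to bound its error, including weights chosen after seeing the hash functions. A greedy choice does at least as well in each bucket as the sketched weight, whose error has mean zero. It also does at least as well as the weight zero, whose error is bounded. Together these two facts give an exponential tail from a variance calculation. No truncation, union bound or imported concentration theorem is needed.

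## 2 Background

We use the setting of [2]. Let $\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ be an MDP with $0<\gamma<1$, and let $\pi$ be a fixed policy with value function $Q^\pi$. Write $N:=|\mathcal S||\mathcal A|$. The matrix $\Phi\in\mathbb R^{N\times n}$ has the feature vectors $\phi(s,a)$ as its rows. Throughout we assume that 1) $\mathcal S$ and $\mathcal A$ are finite, 2) the chain on state-action pairs is irreducible and aperiodic, and 3) $\Phi$ has full column rank.

The stationary distribution $\mu$ of the chain defines the Euclidean norm $\|x\|_\mu^2:=\sum_{s,a}\mu(s,a)x(s,a)^2$. We denote the columns of $\Phi$ by $f_1,\dots,f_n$ and set $B:=\sup_{s,a}\|\phi(s,a)\|_2>0$, so that

$$\sum_{j=1}^n\|f_j\|_\mu^2=\sum_{s,a}\mu(s,a)\|\phi(s,a)\|_2^2\le B^2. \tag{1}$$

Under a fixed policy, SARSA(1) is linear TD(1) run on state-action pairs. Like [2], we take its convergence from the following classical result, which does not concern hashing. It is the only outside result on which our proofs rely.

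**Theorem 1** (Tsitsiklis and Van Roy [15], case $\lambda=1$). *Assume 1-2), and let the step-sizes be deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. For any feature matrix $\Psi$ of full column rank, SARSA(1) converges almost surely to the unique minimizer of $w\mapsto\|\Psi w-Q^\pi\|_\mu$.*

We assume such step-sizes from now on. All logarithms are natural.

### 2.1 Tug-of-War Hashing

Let $h(1),\dots,h(n)\in\{1,\dots,m\}$ and $\xi_1,\dots,\xi_n\in\{-1,1\}$ be independent and uniform; this is the $\infty$-universal hashing of [2]. The $i^{th}$ *bucket* is $J_i:=\{j:h(j)=i\}$. The hashed feature matrix $\tilde\Phi\in\mathbb R^{N\times m}$ has columns

$$\tilde f_i:=\sum_{j\in J_i}\xi_jf_j .$$

We study the *hashed error*

$$\mathcal E:=\min_{w\in\mathbb R^m}\|\tilde\Phi w-Q^\pi\|_\mu .$$

The last assumption of [2] is that 4) $\tilde\Phi$ has full column rank. Whenever it holds, Theorem 1 shows that SARSA(1) with hashed features converges to a unique $\tilde\theta^\pi$, and that $\|\tilde\Phi\tilde\theta^\pi-Q^\pi\|_\mu=\mathcal E$. Our upper bounds on $\mathcal E$ do not use assumption 4). As in the proof in [2], probabilities refer to the unconditioned draw of $h$ and $\xi$.

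### 2.2 The Published Bound

Let $\theta^\pi:=\arg\min_\theta\|\Phi\theta-Q^\pi\|_\mu$ and $\epsilon,\delta\in(0,1)$. Theorem 2 of [2] asserts that, under assumptions 1-4), if $m\ge12\epsilon^{-2}\log(6N/\delta)$ then with probability at least $1-\delta$

$$\mathcal E\le\|\Phi\theta^\pi-Q^\pi\|_\mu+\epsilon B\|\theta^\pi\|_2 . \tag{2}$$

We give sufficient conditions for Equation 2 in Section 3.2 and refute the unrestricted assertion in Section 4.1.

## 3 Tug-of-War with Greedy Weights

### 3.1 The Error Bound

We measure a residual $z$ by the smoothed norm $g(z):=\sqrt{1+\|z\|_\mu^2}$. Our first lemma controls a step that is at least as good as both a mean-zero step and a bounded step. Exponential potentials for vector sums are classical (see Pinelis [12]), and limiting the exponent so that a variance suffices is in the spirit of Catoni [3].

**Lemma 1.** *Fix $z\in\mathbb R^N$ and $\ell\ge0$. Let $X$ and $Z$ be random vectors taking finitely many values, with $\mathbb E[X]=0$ and*

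$$\|Z\|_\mu\le\min\big\{\|z+X\|_\mu,\ \|z\|_\mu+\ell\big\}.$$

*Then $\mathbb E\big[e^{g(Z)}\big]\le e^{g(z)}\big(1+e^{\ell}q\big)$, where $q:=\mathbb E\|X\|_\mu^2$.*

*Proof.* Let $\Delta:=g(z+X)-g(z)$. The map $r\mapsto\sqrt{1+r^2}$ is increasing and 1-Lipschitz on $[0,\infty)$, so $g(Z)-g(z)\le\min\{\Delta,\ell\}$ and $\mathbb E[\Delta^2]\le q$. Jensen's inequality and $g(z)\ge1$ give

$$\mathbb E[\Delta]\le\sqrt{g(z)^2+q}-g(z)\le q/2 .$$

For every real $t$ we have $e^{\min\{t,\ell\}}\le1+t+\frac12e^\ell t^2$. This is Taylor's theorem when $t\le\ell$, and beyond $\ell$ only the right side grows. Hence $\mathbb E\big[e^{g(Z)-g(z)}\big]\le1+\frac12q+\frac12e^\ell q\le1+e^\ell q$. $\square$

The second lemma lets us treat the buckets as independent. It is an elementary case of negative association [7]. Dasgupta *et al.* [6] use the FKG inequality for a similar purpose.

**Lemma 2.** *For each $i$, let $F_i$ be a polynomial with nonnegative coefficients in the indicators $\mathbb I_{[h(j)=i]}$, $j=1,\dots,n$. Then $\mathbb E\big[\prod_iF_i\big]\le\prod_i\mathbb E[F_i]$.*

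*Proof.* Both sides are linear in each $F_i$, so we may take $F_i=\prod_{j\in A_i}\mathbb I_{[h(j)=i]}$ for some sets $A_i$. If these sets are pairwise disjoint, the $F_i$ are independent. Otherwise their product is zero. $\square$

We now state the main result. Its proof compares a greedy step with a random one, an idea familiar from Jones [9] and Barron [1].

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$, $L:=\log(e/\delta)$ and $m\ge12L/\epsilon^2$. For any fixed $\theta\in\mathbb R^n$, with probability at least $1-\delta$,*

$$\mathcal E\le\|\Phi\theta-Q^\pi\|_\mu+\max\Big\{\epsilon B\|\theta\|_2,\ \ 20L\max_j|\theta_j|\,\|f_j\|_\mu\Big\}.$$

*Proof.* Call the last term $T$. By the triangle inequality it suffices to find, with probability at least $1-\delta$, weights $w$ such that $\|\tilde\Phi w-\Phi\theta\|_\mu\le T$. This claim is trivial for $\theta=0$ and is unchanged by rescaling $\theta$, so we may assume $T=2L$.

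Set $K:=B\|\theta\|_2$, $p_j:=|\theta_j|\,\|f_j\|_\mu$ and $v_{jk}:=\theta_kf_j+\theta_jf_k$. Since $T=2L$, we have $K\le 2L/\epsilon$ and

$$p_j\le\frac1{10},\qquad\frac Km\le\frac16,\qquad\frac{3K^2}m\le L. \tag{3}$$

Equation 1 and the Cauchy-Schwarz inequality give

$$\sum_jp_j\le K,\qquad\sum_{j<k}\|v_{jk}\|_\mu^2\le2\sum_{j\ne k}\theta_k^2\|f_j\|_\mu^2\le2K^2. \tag{4}$$

*Choosing the weights.* Bucket $i$ is responsible for the part $d_i:=\sum_{j\in J_i}\theta_jf_j$ of $\Phi\theta$. Starting from $z_0:=0$, let

$$z_i:=z_{i-1}+w_i\tilde f_i-d_i,$$

where $w_i\in\mathbb R$ minimizes $\|z_i\|_\mu$ (take $w_i=0$ if $\tilde f_i=0$). Then $z_m=\tilde\Phi w-\Phi\theta$.

We compare $w_i$ with two alternatives. The weight zero shows that $\|z_i\|_\mu\le\|z_{i-1}\|_\mu+\ell_i$, where $\ell_i:=\sum_{j\in J_i}p_j$. The sketched weight $\sum_{k\in J_i}\xi_k\theta_k$ shows that $\|z_i\|_\mu\le\|z_{i-1}+X_i\|_\mu$, where

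$$X_i:=\Big(\sum_{k\in J_i}\xi_k\theta_k\Big)\tilde f_i-d_i=\sum_{j<k\text{ in }J_i}\xi_j\xi_k\,v_{jk}.$$

*Averaging over the signs.* Fix $h$ and the signs in the first $i-1$ buckets, which together determine $z_{i-1}$. The products $\xi_j\xi_k$ in $X_i$ have mean zero and are orthonormal. Thus $X_i$ has mean zero and mean squared norm $q_i:=\sum_{j<k\text{ in }J_i}\|v_{jk}\|_\mu^2$. Both $\ell_i$ and $q_i$ depend on $h$ alone, and $g(z_0)=1$. Applying Lemma 1 once per bucket therefore gives

$$\mathbb E_\xi\big[e^{g(z_m)}\big]\le e\prod_{i=1}^m\big(1+e^{\ell_i}q_i\big).$$

*Averaging over the buckets.* Lemma 2 applies to this product, because $e^{\ell_i}=\prod_j\big(1+(e^{p_j}-1)\mathbb I_{[h(j)=i]}\big)$ and $q_i$ both have nonnegative coefficients. Using Equations 3 and 4, the inequality $e^p-1\le\frac65p$ on $[0,\frac1{10}]$, and $e^{2/5}<\frac32$, we find

$$
\begin{aligned}
\mathbb E_h\big[e^{\ell_i}q_i\big]&=\sum_{j<k}\|v_{jk}\|_\mu^2\,\frac{e^{p_j+p_k}}{m^2}\prod_{r\ne j,k}\Big(1+\frac{e^{p_r}-1}m\Big)\\
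&\le\frac{2K^2}{m^2}\exp\Big(\frac15+\frac{6K}{5m}\Big)\le\frac{3K^2}{m^2}.
\end{aligned}
$$

It follows that $\mathbb E\big[e^{g(z_m)}\big]\le e\,(1+3K^2/m^2)^m\le e^{1+L}$. Since $\|z_m\|_\mu\le g(z_m)$, Markov's inequality yields

$$\Pr\big(\|z_m\|_\mu>2L\big)\le e^{1-L}=\delta.\qquad\square$$

### 3.2 Recovering the Published Inequality

Because $L\le\log(6N/\delta)$, Theorem 2 applies to every table size allowed in [2]. It gives Equation 2 itself under either of two conditions, the second of which does not involve $\theta^\pi$. For completeness we also record the standard variance bound (compare [8, 10]).

**Corollary 1.** *Let $\epsilon,\delta\in(0,1)$ and $L:=\log(e/\delta)$. Equation 2 holds with probability at least $1-\delta$ in each of the following cases:*

*(a) $m\ge12L/\epsilon^2$, and $|\theta^\pi_j|\,\|f_j\|_\mu\le\frac1{20L}\,\epsilon B\|\theta^\pi\|_2$ for all $j$;*

*(b) $m\ge12L/\epsilon^2$, and $\|f_j\|_\mu^2\le\frac1{20L}\,\epsilon^2B^2$ for all $j$;*

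*(c) $m\ge2/(\epsilon^2\delta)$.*

*Proof.* Case (a) is Theorem 2 with $\theta=\theta^\pi$.

For (b), let $\theta$ minimize the continuous, coercive function $G(\theta):=\|\Phi\theta-Q^\pi\|_\mu+\epsilon B\|\theta\|_2$. Its first term is $\|f_j\|_\mu$-Lipschitz in $\theta_j$. If $\theta\ne0$, its second term has partial derivative $\epsilon B\theta_j/\|\theta\|_2$, so minimality forces $\epsilon B|\theta_j|\le\|f_j\|_\mu\|\theta\|_2$. This also holds if $\theta=0$. Multiplying by $20L\|f_j\|_\mu/(\epsilon B)$ and using the hypothesis gives $20L|\theta_j|\,\|f_j\|_\mu\le\epsilon B\|\theta\|_2$. Theorem 2 now shows that $\mathcal E\le G(\theta)\le G(\theta^\pi)$ with probability at least $1-\delta$.

For (c), take $\theta=\theta^\pi$ and use the sketched weight in every bucket. Then $\tilde\Phi w-\Phi\theta=\sum_{j<k}\mathbb I_{[h(j)=h(k)]}\xi_j\xi_kv_{jk}$. By Equation 4, which holds for every $\theta$, this vector has mean squared norm at most $2B^2\|\theta^\pi\|_2^2/m$. Markov's inequality completes the proof. $\square$

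For binary features, $\|f_j\|_\mu\le1$ and $B^2$ is the largest number of simultaneously active features. The feature condition in (b) therefore holds, whatever the rewards, once this number reaches $20L/\epsilon^2$. With 5,000 active features, the low end of the range reported for Atari games in [2], we may take $\epsilon=0.15$, $\delta=0.01$ and any $m\ge3{,}000$.

Could the feature conditions in (a) and (b) be dropped altogether? The next section shows that they cannot.

## 4 Limits of the Published Bound

### 4.1 A Counterexample

**Proposition 1.** *Let $0<\epsilon\le\frac14$, $m\ge1$ and $k:=\lceil1/(4\epsilon^2)\rceil$. There is an instance with $N=m^2+k+1$ satisfying assumptions 1-3) for which, with probability at least $1/(2+8\epsilon^2m)$, assumption 4) holds and Equation 2 fails.*

*Proof.* Take $N$ states, one action and $\Phi=I$. Let $\mu$ give mass $1/(k+2)$ to each of the first $k+1$ states, and spread the remaining mass evenly over the other $m^2$ states. Set

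$$P(s'\mid s):=\mu(s'),\qquad R(s):=\mathbb I_{[s=1]}-\gamma\mu(1).$$

Assumptions 1-3) hold, $\mu$ is stationary, and $Q^\pi(s)=\mathbb I_{[s=1]}$ solves the Bellman equation. Hence $\theta^\pi=Q^\pi$ and $B=\|\theta^\pi\|_2=1$, so Equation 2 reads $\mathcal E\le\epsilon$.

Suppose that $h(j)=h(1)$ for some $j\in\{2,\dots,k+1\}$. Every vector $y=\tilde\Phi w$ then has $|y_j|=|y_1|$. Since $k+2<\frac1{4\epsilon^2}+3<\frac1{2\epsilon^2}$,

$$\|y-Q^\pi\|_\mu^2\ge\frac{(1-y_1)^2+y_1^2}{k+2}\ge\frac1{2(k+2)}>\epsilon^2 .$$

Such a collision has probability

$$1-\Big(1-\frac1m\Big)^k\ge1-e^{-k/m}\ge\frac k{m+k}\ge\frac1{1+4\epsilon^2m}.$$

Independently, the last $m^2$ features occupy every bucket with probability at least $1-me^{-m}\ge\frac12$. In that event the columns of $\tilde\Phi$ are nonzero and have disjoint supports, so assumption 4) holds. $\square$

For a concrete instance, take $\epsilon=\frac14$, $\delta=10^{-4}$ and $m=10^4$, so that $N=10^8+5$. The published size requirement is met, since $12\epsilon^{-2}\log(6N/\delta)<5{,}650$. Yet Equation 2 fails with probability at least $1/5002>\delta$, and the same lower bound holds after conditioning on assumption 4). **Theorem 2 of [2] is therefore false as stated.**

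The example also shows that Corollary 1 is close to the best possible. For any $\epsilon\le\frac14$, choosing $\delta=1/(3+8\epsilon^2m)$ and $m$ large gives a counterexample, because the published size requirement then grows only as $\log m$. In these instances $|\theta_j^\pi|\,\|f_j\|_\mu\le\|f_j\|_\mu<2\epsilon$ for all $j$. The factor $\frac1{20L}$ thus cannot be replaced by $2$ in (a), nor by $4$ in (b). Moreover, a table size that works for all instances must satisfy $m\ge(1-2\delta)/(8\epsilon^2\delta)$. Case (c) is therefore optimal up to a constant factor when $\epsilon,\delta\le\frac14$.

### 4.2 Scope of the Original Argument

Let $\delta':=\delta/(6N)$. The theorem of Dasgupta *et al.* [6], as used in [2], requires

$$\|x\|_\infty\le\frac{\|x\|_2}{\sqrt c},\qquad c:=\frac{16}\epsilon\log\frac1{\delta'}\,\log^2\frac m{\delta'} . \tag{5}$$

Its statement in [6] omits the factor $\|x\|_2$, but its proof takes $x$ to be a unit vector. In [2] the requirement is waived by rescaling $x$. This step is invalid, because rescaling does not change $\|x\|_\infty/\|x\|_2$.

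The original argument needs Equation 5 for $x=u\pm v$, where $v:=\theta^\pi/\|\theta^\pi\|_2$ and $u$ ranges over the nonzero feature vectors, normalized to unit length. Suppose that it holds for all of these. Then for every $j$,

$$4|u_jv_j|\le(u_j+v_j)^2+(u_j-v_j)^2\le\frac{\|u+v\|_2^2+\|u-v\|_2^2}c=\frac4c .$$

Hence $|\theta_j^\pi\phi_j(s,a)|\le B\|\theta^\pi\|_2/c$ for all $(s,a)$, and so $|\theta_j^\pi|\,\|f_j\|_\mu\le B\|\theta^\pi\|_2/c$. Since $c\ge16L(\log6)^2/\epsilon>20L/\epsilon$, condition (a) is satisfied. Corollary 1(a) thus proves the published conclusion, with the published constants, wherever the original argument applies.

## 5 Conclusion

In this paper we bounded the error of SARSA(1) under tug-of-war hashing by choosing comparison weights greedily. Two elementary lemmas replace the sparse Johnson-Lindenstrauss theorem, the passage to inner products and the union bound over states. The published theorem cannot be retained in full, because a collision between two influential features is too likely. When no single feature is that influential, its inequality holds with a table of size $12\epsilon^{-2}\log(e/\delta)$, however large the state space.
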